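# A sharp Sobolev threshold for quantum fluctuations with collective operator-valued rates, and its consequences for Hopfield-like networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markovian open quantum systems with an all-to-all Hamiltonian, in which each local jump is multiplied by a function $\Gamma$ of a system average. Their fluctuation theory has been developed for entire $\Gamma$. We show that, wherever the mean-field argument of $\Gamma$ moves, the exact regularity threshold is the Sobolev space $H^1$. For product initial states, fluctuations evolve by a Gaussian map if $\Gamma\in H^1$ and $\Gamma$ is $C^1$ near the values at which its argument stops. For every continuous $\Gamma$ that is not locally in $H^1$, we construct a generator whose argument never stops and whose fluctuations have no limit law.

We also consider quantum versions of classical chains whose rates $\Gamma^2$ are Lipschitz functions of averages of integer-valued observables. The second moments of the fluctuations are then at least a constant times the discrete $H^1$ energy of $\Gamma$ on any interval crossed with nonzero coherence between adjacent levels. A corresponding upper bound holds if $\Gamma$ is Lipschitz near the stopping values. In a one-pattern quantum Hopfield network with threshold-linear rates, the mean-square error of mean-field theory thus grows from $O(1/N)$ to exact order $\log N/N$ when the overlap first changes sign. At a fixed point, a Lipschitz rate can invalidate mean-field theory altogether, which is impossible classically.

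## 1. Introduction

Large open quantum systems with all-to-all couplings admit two levels of collective description. Averages over the $N$ particles become classical and follow mean-field equations. Their deviations, magnified by $\sqrt N$, form a bosonic algebra [3] and can carry quantum correlations at large $N$. For collective dissipation, both levels were derived in [4]. Mean-field limits have since been established for spin-boson models [5], for time-dependent generators [6] and, in relative entropy, for local dissipators with constant rates [7, 8]. Departures from this picture are known for strongly correlated initial states [9] and for central spin systems [10].

Quantum versions of classical mean-field Markov chains, such as the Hopfield networks of [11], have jump operators $j^{(k)}\Gamma(\Delta_N)$, where $\Delta_N$ is a system average. We call $\Gamma$ the *amplitude* and $r=\Gamma^2$ the *rate*. Fiorelli, Müller, Lesanovsky and Carollo [2] proved the mean-field limit for entire amplitudes. They noted that this assumption is not necessary and also treated the Hopfield rates. Fiorelli [1] developed the fluctuation theory, again for entire amplitudes. For the classical law of large numbers, Lipschitz rates suffice [12].

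We determine how far the quantum results can be extended.

* Theorem 1 gives a lower bound on the size of the fluctuations in terms of the discrete $H^1$ energy of $\Gamma$, and a corresponding upper bound. It concerns classical transitions with Lipschitz rates (Assumption 1), under conditions on the mean-field trajectory.
* Theorem 2 shows that, in the same class, mean-field theory is always exact for $C^1$ rates and can fail for Lipschitz ones. For $C^{1,\kappa}$ rates with $0<\kappa<1$, the worst mean-square error has exact order $N^{-\kappa}$.
* Theorem 3 proves Gaussian dynamics for all generators of the form considered in [1], with $H^1$ amplitudes that are $C^1$ near the stopping values. It includes a drift term missing from the arXiv version of [1]. Theorem 4 shows that $H^1$ cannot be replaced by any larger local class of continuous functions.

The threshold has a simple interpretation. Jumps at rate $r(\Delta_N)$ reveal $\Delta_N$ to the environment, with a Fisher information proportional to $r'^2/r=4\Gamma'^2$. The conjugate fluctuation suffers the corresponding back-action. Square-integrability of $(\sqrt r)'$, and the logarithm at its borderline, are familiar from estimation theory [13].

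Our proofs use the cost function of [2, 5], the backward evolution of Weyl operators of [1, 4], positive commutators in the spirit of Kato [14], and the two-sided master equation of Gammelmark and Mølmer [15].

Section 2 fixes the model. Sections 3 and 4 treat the macroscopic and the mesoscopic scale, and Section 5 applies the results to Hopfield-like networks. The lemmata are proved in the appendices.

## 2. Model and dynamical generators

### 2.1. Generators and mean-field trajectories

Consider $N$ particles with $d$ levels. For $x\in M_d(\mathbb C)$, the associated average is $x_N=N^{-1}\sum_k x^{(k)}$. Let $\{v_\alpha\}$ be a Hermitian orthonormal basis of $M_d(\mathbb C)$ and put $m^N_\alpha=(v_\alpha)_N$. The generators of [1, 2] are

$$\mathcal L_N[O]=i[H,O]+\sum_\ell\mathcal D_\ell[O],\qquad \mathcal D_\ell[O]=\sum_{k=1}^N\Big(J_\ell^{k\dagger}OJ_\ell^k-\tfrac12\{J_\ell^{k\dagger}J_\ell^k,O\}\Big),\tag{1}$$

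$$H=N\sum_\alpha\epsilon_\alpha m_\alpha^N+N\sum_{\alpha\beta}h_{\alpha\beta}m_\alpha^Nm_\beta^N,\qquad J_\ell^k=j_\ell^{(k)}\Gamma_\ell(\Delta_N^\ell),\qquad\Delta_N^\ell=(\delta_\ell)_N .\tag{2}$$

There are finitely many channels $\ell$, the $\epsilon_\alpha$ are real, and $h$ and the $\delta_\ell$ are Hermitian. The amplitudes $\Gamma_\ell$ are always real and continuous, and $r_\ell=\Gamma_\ell^2$. Regularity assumptions refer to a compact interval $\mathcal I$ whose interior contains the spectra of all the $\delta_\ell$. We omit the argument $\Delta_N^\ell$ when it is clear.

Put $K_\ell=(j_\ell^\dagger j_\ell)_N$ and $\mathsf d_\ell x=j_\ell^\dagger xj_\ell-\frac12\{j_\ell^\dagger j_\ell,x\}$. Direct expansion gives

$$\mathcal L_N[AB]=\mathcal L_N[A]B+A\mathcal L_N[B]+\sum_{\ell,k}[J_\ell^{k\dagger},A][B,J_\ell^k],\tag{3}$$

$$\mathcal D_\ell[x_N]=\Gamma_\ell(\mathsf d_\ell x)_N\Gamma_\ell+\tfrac N2\big([\Gamma_\ell,x_N]K_\ell\Gamma_\ell+\Gamma_\ell K_\ell[x_N,\Gamma_\ell]\big).\tag{4}$$

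We fix a curve $\varphi_t$, $0\le t\le T$, of single-particle states solving the mean-field equation

$$\dot\varphi_t(x)=\varphi_t(\mathsf L_tx),\qquad\mathsf L_tx=i[h_t,x]+\sum_\ell r_\ell(\Delta_\ell(t))\,\mathsf d_\ell x .\tag{5}$$

Here $\Delta_\ell(t)=\varphi_t(\delta_\ell)$ and $h_t=\sum_\alpha\epsilon_\alpha v_\alpha+2\sum_{\alpha\beta}\mathrm{Re}(h_{\alpha\beta})\varphi_t(v_\alpha)v_\beta$.

The *stopping values* of channel $\ell$ form the compact set $Z_\ell=\{\Delta_\ell(t):\dot\Delta_\ell(t)=0\}$. Given an open neighbourhood of $Z_\ell$, compactness splits $[0,T]$ into finitely many closed intervals of two kinds. On a *moving* interval, $|\dot\Delta_\ell|$ is bounded away from zero. On a *resting* interval, $\Delta_\ell$ stays in a compact subinterval of the neighbourhood.

Throughout, $N$ is large and the constants $c,C>0$ do not depend on $N$. The symbol $\asymp$ denotes equality up to such factors.

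### 2.2. Fluctuation operators

Let $\omega_t=\omega_0\circ e^{t\mathcal L_N}$, with density matrix $\rho_t$, and define

$$F_t(x)=\sqrt N\,(x_N-\varphi_t(x)),\qquad\mathcal E_N(t)=\frac1N\sum_\alpha\omega_t\big(F_t(v_\alpha)^2\big),\qquad V_N=1+N\mathcal E_N .\tag{6}$$

Mean-field theory is exact when $\mathcal E_N\to0$. For product initial states $\varphi_0^{\otimes N}$, $V_N(0)$ is bounded. By [1, Lemma 7], $V_N(t)$ then stays bounded for entire amplitudes.

We use the seminorm $\|A\|_t=\omega_t(A^\dagger A)^{1/2}$, which satisfies $\|BA\|_t\le\|B\|\,\|A\|_t$. Let $P$ be a fixed polynomial in averages and in Lipschitz functions of the $\Delta_N^\ell$. Its *mean-field value* $p(t)$ is obtained by replacing each $x_N$ with $\varphi_t(x)$. Iterating $AB-ab=A(B-b)+b(A-a)$ gives

$$\|P-p(t)\|_t+\|(P-p(t))^\dagger\|_t\le C\sqrt{V_N(t)/N}.\tag{7}$$

### 2.3. Shifts and discrete energy

An exact identity takes the place of power series. If $[\delta_\ell,x]=\lambda x$, then $x_N$ shifts the eigenvalues of $\Delta=\Delta_N^\ell$ by $\lambda/N$. Hence, for every function $g$,

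$$g(\Delta)x_N=x_N\,g(\Delta+\lambda/N),\qquad N[g(\Delta),x_N]=x_N\,\nabla_\lambda g(\Delta),\tag{8}$$

where $\nabla_\lambda g(y)=N(g(y+\lambda/N)-g(y))$. Every $x$ is a finite sum of such components.

For a compact interval $A$ and a grid $\mathcal G$ of spacing $\tau$, put

$$I_{\mathcal G}(\Gamma;A)=\frac1\tau\sum_{y,\,y+\tau\in\mathcal G\cap A}\big(\Gamma(y+\tau)-\Gamma(y)\big)^2 .\tag{9}$$

We write $I_N$ when $\mathcal G=\mathbb Z/N$. For continuous $\Gamma$,

$$I_{\mathcal G}(\Gamma;A)\longrightarrow\int_A\Gamma'^2\qquad(\tau\to0),\tag{10}$$

where the integral means $+\infty$ if $\Gamma\notin H^1(A)$. Indeed, Cauchy–Schwarz bounds each sum by the integral. Conversely, $I_{\mathcal G}$ is the energy of a piecewise linear interpolant. These interpolants converge uniformly to $\Gamma$, and the energy is lower semicontinuous.

## 3. Bounds at the macroscopic scale

**Assumption 1.** In some basis $\{|a\rangle\}$, each $\delta_\ell$ is diagonal with integer eigenvalues $\delta_\ell(a)$, and each $j_\ell$ is one of the matrix units $e_{ab}=|a\rangle\langle b|$. The rates $r_\ell$ are Lipschitz.

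This describes a classical chain with an arbitrary Hamiltonian of the form (2) added.

If $r$ has Lipschitz constant $L$, then $|\Gamma(y)-\Gamma(y')|^2\le2L|y-y'|$. For values of equal sign use $(u-u')^2\le|u^2-u'^2|$, and otherwise pass through a zero of $\Gamma$. Thus

$$(\nabla_\lambda\Gamma_\ell)^2\le CN .\tag{11}$$

Let $E_{ab}=(e_{ab})_N$ and $G^\ell_{ab}=\nabla_{\delta_\ell(a)-\delta_\ell(b)}\Gamma_\ell(\Delta_N^\ell)$. The positive operator $Y^\ell_{ab}=E_{ab}^\dagger K_\ell E_{ab}$ commutes with $\Delta_N^\ell$. We define the back-action rate

$$S_N(t)=\sum_{\ell,a,b}\omega_t\big(Y_{ab}^\ell\,(G_{ab}^\ell)^2\big).\tag{12}$$

The next two lemmata are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, for arbitrary initial states and uniformly in $t\le T$,*

$$V_N(t)\asymp V_N(0)+\int_0^tS_N(s)\,ds .\tag{13}$$

*In particular, $V_N(s)\le CV_N(t)$ for $s\le t$.*

If $\varphi_t$ is always diagonal, then (7) and (11) give $S_N\le CN\sum_{a\ne b}\|E_{ab}\|_t^2\le CV_N$. This recovers the classical bound $\mathcal E_N=O(1/N)$ for product initial states. All the divergences below are therefore due to coherence.

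**Lemma 2.** *Let Assumption 1 hold and fix $\ell$. Let $\nu_0=2\max_{a,b}|\delta_\ell(a)-\delta_\ell(b)|$. There are bounded functions $u_\nu(t)$, indexed by the integers $|\nu|\le\nu_0$, with $\sum_\nu\nu u_\nu=\dot\Delta_\ell$ and the following property. Let $g$ be summable on $\mathbb Z/N$, with $0\le g\le\Lambda N$. Put $f(y)=N^{-1}\sum_{y'<y}g(y')$ and $g_n=g(\cdot+n/N)$. Then, with all functions evaluated at $\Delta_N^\ell$,*

$$\Big|\frac d{dt}\omega_t(f)-\sum_\nu u_\nu(t)\,\omega_t(\nabla_\nu f)\Big|\le C\sum_{|n|\le\nu_0}\sqrt{\Lambda V_N(t)\,\omega_t(g_n)} .\tag{14}$$

Note that $\nabla_\nu f$ is $\operatorname{sgn}\nu$ times a sum of $|\nu|$ of these translates $g_n$.

### 3.1. The size of the fluctuations

**Definition 1.** Channel $\ell$ is *coherent* at time $s$ if $\varphi_s(j_\ell^\dagger j_\ell)>0$ and $\varphi_s(e_{ab})\ne0$ for some $a,b$ with $\delta_\ell(a)-\delta_\ell(b)=1$.

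For spin-$1/2$ particles with $\delta_\ell=(1+\sigma_z)/2$, this just says that the transverse magnetization is nonzero.

**Theorem 1.** *Let Assumption 1 hold, with arbitrary initial states.*

*(a) Suppose that channel $\ell$ is coherent throughout $[t_1,t_2]$. Let $A$ be a compact interval lying strictly between $\Delta_\ell(t_1)$ and $\Delta_\ell(t_2)$. Then*

$$V_N(t)\ge c\,I_N(\Gamma_\ell;A)\qquad(t_2\le t\le T).$$

*In particular, $V_N(t)\to\infty$ if $\Gamma_\ell\notin H^1(A)$.*

*(b) Suppose that each $\Gamma_\ell$ is Lipschitz near $Z_\ell$. Let $A_\ell\subset\mathcal I$ be a compact interval with $\Delta_\ell([0,T])$ in its interior. Then*

$$V_N(t)\le C\Big(V_N(0)+\sum_\ell I_N(\Gamma_\ell;A_\ell)\Big)\qquad(0\le t\le T).$$

*Proof.* (a) We drop the index $\ell$. Put $g(y)=(\nabla_1\Gamma(y))^2$ if $y,y+1/N\in A$, and $g(y)=0$ otherwise. The function $f$ of Lemma 2 rises across $A$ from $0$ to $I_N=I_N(\Gamma;A)$. By (11), $g\le CN$ and $I_N\le CN$. Chebyshev's inequality at $t_1$ and $t_2$, together with Lemma 1, gives

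$$|\omega_{t_2}(f)-\omega_{t_1}(f)|\ge I_N\big(1-CV_N(t)/N\big)\ge I_N-CV_N(t).\tag{15}$$

We now bound the speed at which $\omega_s(f)$ changes. By compactness, for each $s\in[t_1,t_2]$ the pair $a,b$ of Definition 1 can be chosen with $|\varphi_s(e_{ab})|\ge c$, and also $\varphi_s(j^\dagger j)\ge c$. The mean-field value of $Y_{ab}$ is then bounded below. Since $\|g\|_s^2\le CN\omega_s(g)$, (7) gives

$$S_N\ge\omega_s(Y_{ab}\,g)\ge c\,\omega_s(g)-C\sqrt{V_N\,\omega_s(g)} .$$

Hence $\omega_s(g)\le C(S_N+V_N)$.

Coherence also controls the translates of $g$. By (8), $\sqrt{g_n}\,E_{ab}=E_{ab}\sqrt{g_{n+1}}$. Therefore

$$|\varphi_s(e_{ab})|\,\|\sqrt{g_n}\|_s\le\|\sqrt{g_n}\,E_{ab}\|_s+C\sqrt N\,\|E_{ab}-\varphi_s(e_{ab})\|_s\le\|\sqrt{g_{n+1}}\|_s+C\sqrt{V_N}.$$

Using $E_{ba}$ gives the same bound with $n-1$ in place of $n+1$. Iterating towards $n=0$, we obtain $\omega_s(g_n)\le C(S_N+V_N)$ for $|n|\le\nu_0$.

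Lemma 2 now yields $|\frac d{ds}\omega_s(f)|\le C(S_N+V_N)$. By Lemma 1, the integral of this bound over $[t_1,t_2]$ is at most $CV_N(t)$. Comparison with (15) proves (a).

(b) For each $\ell$, define $g$ as above with $A=A_\ell$. Each $G_{ab}$ is, up to sign, a sum of boundedly many translates of $\nabla_1\Gamma$. The contribution of the channel to $S_N$ is thus at most

$$C\sum_{|n|\le\nu_0}\omega_s(g_n)+CV_N .$$

The last term accounts for arguments outside $A_\ell$, by (11) and Chebyshev's inequality. On a resting interval, $g_n$ is bounded near $\Delta_\ell(s)$, so the same argument gives $\omega_s(g_n)\le CV_N$.

On a moving interval, take $0<\theta\le1$ and let

$$\bar g(y)=\sum_{y'}e^{-\theta N|y-y'|}g(y').$$

Then $\bar g\le C_\theta N$, and its primitive satisfies $0\le\bar f\le C_\theta I_N$. For $|n|\le\nu_0$ we have $g_n\le C\bar g$ and $|\bar g_n-\bar g|\le C\theta\bar g$, with $C$ independent of $\theta$. Lemma 2 gives

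$$\Big|\frac d{ds}\omega_s(\bar f)-\dot\Delta_\ell(s)\,\omega_s(\bar g)\Big|\le C\theta\,\omega_s(\bar g)+C_\theta\sqrt{V_N\,\omega_s(\bar g)} .$$

Fix $\theta$ small compared with $\min|\dot\Delta_\ell|$. Then $\omega_s(\bar g)\le\pm C\frac d{ds}\omega_s(\bar f)+CV_N$, where the sign is that of $\dot\Delta_\ell$.

Summing over intervals and channels gives

$$\int_0^tS_N\le C\sum_\ell I_N(\Gamma_\ell;A_\ell)+C\int_0^tV_N .$$

Lemma 1 and Gronwall's inequality complete the proof. ∎

The two bounds match in the following situation. Let $V_N(0)$ be bounded. Suppose that every point of $\mathcal I$ near which $\Gamma_\ell$ is not Lipschitz lies outside $Z_\ell$ and is reached at a coherent time in $(0,t)$. The interiors of finitely many intervals as in (a) cover these points, and the rest of $\mathcal I$ contributes $O(1)$ to the energy. Thus

$$V_N(t)\asymp1+\sum_\ell I_N(\Gamma_\ell;\mathcal I).\tag{16}$$

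By (10), the second moments of the fluctuations are then bounded if and only if all amplitudes belong to $H^1$.

### 3.2. Validity and failure of the mean-field equations

We now drop all conditions on the trajectory. For spin-$1/2$ particles, functions of $m_z^N=(\sigma_z)_N$ fit Assumption 1, because $\sigma_z=2\delta-1$ with $\delta=(1+\sigma_z)/2$.

**Theorem 2.** *Let Assumption 1 hold and let the initial state be $\varphi_0^{\otimes N}$.*

*(a) If the rates are $C^1$, then $\mathcal E_N\to0$ uniformly on $[0,T]$. If they are $C^{1,\kappa}$ with $0<\kappa\le1$, then $\mathcal E_N\le CN^{-\kappa}$.*

*(b) For $0\le\kappa<1$, consider spins starting in $|+\rangle^{\otimes N}$, where $\sigma_x|+\rangle=|+\rangle$, with*

$$H=\Omega\sum_k\sigma_x^{(k)},\qquad J_\pm^k=\sigma_\pm^{(k)}\Gamma(m_z^N),\qquad\Gamma(y)=|y|^{1+\kappa}\,|\sin(1/y)| .$$

*The rate is $C^{1,\kappa}$ if $\kappa>0$. It is Lipschitz and everywhere differentiable if $\kappa=0$. For every $t>0$, $\mathcal E_N(t)\asymp N^{-\kappa}$. In particular, mean-field theory fails at all positive times when $\kappa=0$.*

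*Proof.* (a) We work on a compact subinterval of the interior of $\mathcal I$. A nonnegative $C^1$ rate has $|r'|\le\varepsilon$ near its zeros, so $(\nabla_\lambda\Gamma)^2\le C\varepsilon N$ there. Elsewhere $\Gamma$ is Lipschitz. Hence $S_N=o(N)$.

For $C^{1,\kappa}$ rates we use Glaeser's argument [16]. The inequalities $r(y\pm u)\ge0$ imply $|r'(y)|\le r(y)/u+Cu^\kappa$ for small $u>0$. Optimizing gives $|r'|\le Cr^{\kappa/(1+\kappa)}$, so $r^{1/(1+\kappa)}$ is Lipschitz. Thus $\Gamma$ is Hölder continuous with exponent $(1+\kappa)/2$, and $(\nabla_\lambda\Gamma)^2\le CN^{1-\kappa}$. Lemma 1 proves both claims.

(b) The regularity follows from $r'(0)=0$, $|r'(y)|\le C|y|^{2\kappa}$ and $|r''(y)|\le C|y|^{2\kappa-2}$. For an increment $\tau$ of $r'$, use the first bound if $|y|\le2\sqrt\tau$ and the second otherwise. The upper bound on $\mathcal E_N$ follows from (a), and is trivial for $\kappa=0$. Since $r(0)=0$, the unique mean-field solution is stationary.

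Let $g(y)=N^2(\Gamma(y+2/N)-\Gamma(y))^2$, so that $g\le CN^{1-\kappa}$. Consider the eigenvalues $y$ of $m_z^N$ with $\sqrt2\le y\sqrt N\le2$. Between consecutive ones, the phase $1/y$ decreases by $\vartheta+o(1)$, where $\vartheta=2/(Ny^2)\in[1/2,1]$.

The numbers $|\sin u|$, $|\sin(u-\vartheta)|$ and $|\sin(u-2\vartheta)|$ cannot all coincide. That would force $\sin(2u-\vartheta)=\sin(2u-3\vartheta)=0$, and hence $\sin2\vartheta=0$. By compactness, $g\ge cN^{1-\kappa}$ at one of any two consecutive eigenvalues in this range. There are $\asymp\sqrt N$ such eigenvalues, each with initial probability $\asymp N^{-1/2}$. Therefore $\omega_0(g)\ge cN^{1-\kappa}$.

Put $Y=(\sigma_-)_N(\sigma_+)_N$, whose mean-field value is $1/4$. Summing over the two channels gives $S_N(s)\ge\omega_s(Yg)$. By (7), $\omega_0(Yg)\ge cN^{1-\kappa}$.

The initial vector $\psi$ is an eigenvector of $H$, and $\sum_{k,\pm}J_\pm^{k\dagger}J_\pm^k=N\Gamma^2\le N(m_z^N)^2$. Contractivity of the evolution gives

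$$\|\rho_s-\rho_0\|_1\le s\,\|\mathcal L_N^*[\rho_0]\|_1\le2s\,\|N\Gamma^2\psi\|\le2\sqrt3\,s .$$

Since $\|Yg\|\le CN^{1-\kappa}$, we have $S_N(s)\ge cN^{1-\kappa}$ on an initial time interval independent of $N$. Lemma 1 then gives the lower bound at every $t>0$. ∎

## 4. The threshold at the mesoscopic scale

### 4.1. Gaussian dynamics for $H^1$ amplitudes

We return to arbitrary $j_\ell$ and $\delta_\ell$, and no longer require Lipschitz rates. A *word* is a product of operators $F_t(v_\alpha)$.

**Assumption 2.** Each $\Gamma_\ell$ belongs to $H^1(\mathcal I)$ and is $C^1$ near $Z_\ell$. The initial states satisfy $\omega_0(w^\dagger w)\le C$ for all words $w$ of length at most three.

The states $\varphi_0^{\otimes N}$ satisfy the second condition.

Put $a_\ell(t)=\Gamma_\ell(\Delta_\ell(t))$ and $b_\ell(t)=\Gamma_\ell'(\Delta_\ell(t))$. The function $b_\ell$ is bounded on resting intervals. A change of variables on moving intervals shows that it is defined almost everywhere and lies in $L^2(0,T)$. For Hermitian $x$, define the drift and the noise by

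$$Q_tx=\mathsf L_tx+2\sum_{\alpha\beta}\mathrm{Re}(h_{\alpha\beta})\,\varphi_t(i[v_\beta,x])\,v_\alpha+2\sum_\ell a_\ell b_\ell\,\varphi_t(\mathsf d_\ell x)\,\delta_\ell,\tag{17}$$

$$D_t(x)=\sum_\ell\varphi_t(z_\ell^\dagger z_\ell),\qquad z_\ell=a_\ell[x,j_\ell]+b_\ell\,\varphi_t([x,\delta_\ell])\,j_\ell .\tag{18}$$

Given $t$ and $x$, let $x_s$ solve $\dot x_s=-Q_sx_s$ with $x_t=x$. The candidate limit is

$$\Phi_N(t,x)=\exp\Big(-\frac12\int_0^tD_s(x_s)\,ds\Big)\,\omega_0\big(e^{iF_0(x_0)}\big).$$

We compare the true dynamics with the one having the affine amplitudes

$$\tilde\Gamma_\ell=a_\ell(t)+b_\ell(t)\big(\Delta_N^\ell-\Delta_\ell(t)\big)$$

and the same initial state. Its quantities carry a tilde. The following lemmata are proved in Appendix B.

**Lemma 3.** *Under Assumption 2, $\tilde\omega_t(w^\dagger w)\le C$ for all $t\le T$ and all words of length at most three. Moreover, $\tilde\omega_t(e^{iF_t(x)})=\Phi_N(t,x)+O(N^{-1/2})$.*

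**Lemma 4.** *Under Assumption 2, the full $N$-particle states satisfy $\sup_{t\le T}\|\rho_t-\tilde\rho_t\|_1\to0$.*

**Theorem 3.** *For any generator (1)–(2) satisfying Assumption 2, any $t\le T$ and any Hermitian $x$,*

$$\omega_t\big(e^{iF_t(x)}\big)-\Phi_N(t,x)\longrightarrow0 .$$

*For a product initial state, $F_t(x)$ converges in law to a centred Gaussian with variance $\varphi_0(x_0^2)-\varphi_0(x_0)^2+\int_0^tD_s(x_s)\,ds$.*

*Proof.* Since $e^{iF_t(x)}$ is unitary, Lemma 4 allows us to replace $\omega_t$ with $\tilde\omega_t$. Lemma 3 then gives the first claim. The second follows from the ordinary central limit theorem for $F_0(x_0)$. ∎

The last term of (17) is absent from the drift in the arXiv version of [1, Theorem 2]. There, $\Gamma^2(\Delta_N)$ is replaced by its mean-field value in a term that carries a factor $\sqrt N$. The missing term is needed even classically. For the Hopfield rates $e^{\pm\beta y}/2$, at the paramagnetic point and zero field, it changes the relaxation rate of the overlap fluctuation from $1$ to $1-\beta$. The latter agrees with the stability matrix in Appendix B of [1].

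### 4.2. No larger class of amplitudes is possible

Let each particle consist of two qubits, a clock and a probe. With $\hat n=|1\rangle\langle1|$ and $\sigma_-=|0\rangle\langle1|$, take $H=0$ and

$$j_1=\sigma_-\otimes\mathbf 1,\quad\Gamma_1=1;\qquad j_2=\mathbf 1,\quad\delta_2=\hat n\otimes\mathbf 1+\mathbf 1\otimes\hat n,\quad\Gamma_2=\Gamma .$$

Start from $(|1\rangle\otimes|+\rangle)^{\otimes N}$. Since $\mathsf d_2=0$, the mean-field trajectory does not depend on $\Gamma$. The argument $\Delta_2(t)=\frac12+e^{-t}$ never stops, so Theorem 3 applies whenever $\Gamma\in H^1$.

**Theorem 4.** *In this model, let $\Gamma$ be continuous, with $\Gamma\notin H^1(A)$ for some compact interval $A\subset(\Delta_2(t),\Delta_2(0))$. Then, for every $R$, the probability in $\omega_t$ that $|F_t(\mathbf 1\otimes\sigma_y)|\le R$ tends to zero. In particular, this fluctuation has no limit law.*

An affine change of $\delta_2$ places $A$ anywhere. Hence every continuous function that is not locally in $H^1$ gives a counterexample.

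*Proof.* We show that the purity of the probes tends to zero, and then that this forces the fluctuation to spread.

The clocks stay diagonal. The number $X_s$ of excited clocks is a pure death process starting at $N$. Its holding times are independent and exponential, with rate $p$ at level $p$.

Let $|n\rangle$ be the symmetric state of the probes with $n$ excitations, and let $\pi_n=2^{-N}\binom Nn$. The second channel only damps matrix elements in this basis. The reduced state of the probes is therefore $\varrho=\sum_{n,n'}\sqrt{\pi_n\pi_{n'}}\,\chi_{nn'}|n\rangle\langle n'|$, with

$$\chi_{nn'}=\mathbb E\exp\Big(-\frac N2\int_0^tg(X_s)\,ds\Big),\qquad g(p)=\Big(\Gamma\big(\tfrac{n'+p}N\big)-\Gamma\big(\tfrac{n+p}N\big)\Big)^2 .$$

Choose $\varepsilon>0$ with $\Delta_2(t)+\varepsilon<\min A$. With probability $1-o(1)$, the process has left all levels $p\ge(e^{-t}+\varepsilon)N$ by time $t$. Taking products and sums over these levels,

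$$\chi_{nn'}\le o(1)+\prod_p\Big(1+\frac{Ng(p)}{2p}\Big)^{-1}\le o(1)+\Big(1+\frac12\sum_pg(p)\Big)^{-1}.$$

Suppose that $n,n'$ lie within $M\sqrt N$ of $N/2$, and that $q=|n-n'|\ge\sqrt N/M$. Splitting the sum into residue classes modulo $q$ gives

$$\sum_pg(p)\ge\frac{q^2}N\,\min_{\mathcal G}I_{\mathcal G}(\Gamma;A),$$

where the minimum is over $q$ grids of spacing $q/N\le2M/\sqrt N$. By (10), this tends to infinity uniformly over such pairs. The remaining pairs have $\pi\otimes\pi$-weight $O(1/M)+o(1)$. Hence $\operatorname{tr}\varrho^2\to0$, and so $\|\varrho\|\to0$.

On the symmetric subspace, let $\Pi_y$ and $\Pi_z$ project onto $|(\sigma_y)_N|\le R/\sqrt N$ and $|(\sigma_z)_N|\le R/\sqrt N$. We claim that $\operatorname{tr}(\Pi_y\Pi_z)\le C_R$.

Let $|\mathbf u\rangle$ be the spin coherent states and $d\mathbf u$ the normalized measure on the sphere. Under the probability measure $(N+1)|\langle\mathbf u|n\rangle|^2d\mathbf u$, the variable $(1+u_z)/2$ has the $\mathrm{Beta}(n+1,N-n+1)$ law. So $u_z$ has mean $(2n-N)/(N+2)$ and variance at most $1/N$. Since both sides below are diagonal, Chebyshev's inequality gives

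$$\Pi_z\le2(N+1)\int_{|u_z|\le(R+2)/\sqrt N}|\mathbf u\rangle\langle\mathbf u|\,d\mathbf u .$$

It also gives $\langle\mathbf u|\Pi_y|\mathbf u\rangle\le C_R/(1+Nu_y^2)$. The integral of this bound over the band is $O(1/N)$, which proves the claim.

Finally, the diagonal of $\varrho$ is still $\pi$, so

$$\operatorname{tr}(\varrho\Pi_y)\le2\operatorname{tr}(\varrho\,\Pi_z\Pi_y\Pi_z)+2\operatorname{tr}\big(\varrho(1-\Pi_z)\big)\le2C_R\|\varrho\|+2R^{-2}.$$

The left side increases with $R$. Letting $N\to\infty$ and then $R\to\infty$ proves the theorem. ∎

## 5. Application to quantum Hopfield-like networks

For one stored pattern $\xi_k=\pm1$, the overlap operator is $o^N=N^{-1}\sum_k\xi_k\sigma_z^{(k)}$. We take

$$H=\Omega\sum_k\sigma_x^{(k)},\qquad J_\pm^k=\sigma_\pm^{(k)}\sqrt{r(\pm\xi_ko^N)} .$$

The response function $r$ is logistic in [11] and exponential in [1]. Conjugating by $\sigma_x$ on the sites with $\xi_k=-1$ reduces the model to $\xi_k=1$ and $o^N=m_z^N$. In this frame, (5) gives

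$$\begin{aligned}\dot m_z&=2\Omega m_y+r(m_z)(1-m_z)-r(-m_z)(1+m_z),\\ \dot m_y&=-2\Omega m_z-\tfrac12\big(r(m_z)+r(-m_z)\big)m_y .\end{aligned}\tag{19}$$

**Corollary 1.** *Let $\Omega\ne0$, let $r$ be Lipschitz, and let $\sqrt r$ be $C^1$ away from $0$. In the above frame, start from $\varphi_0^{\otimes N}$ with $m_z(0)\ne0$, for instance from the stored pattern. Let $t_*\in(0,\infty]$ be the first zero of $m_z$.*

*(i) For $t<t_*$, $\mathcal E_N(t)=O(1/N)$.*

*(ii) For $t>t_*$, $\mathcal E_N(t)=O(1/N)$ if and only if $\sqrt r\in H^1$. In that case the fluctuations are asymptotically Gaussian.*

*(iii) For the threshold-linear response $r(y)=\beta\max(y,0)$ with $\beta>0$,*

$$\mathcal E_N(t)\asymp\frac{\log N}N\qquad(t>t_*).$$

*For this response, $t_*\le\pi/(2\Omega-\beta/2)$ whenever $\Omega>\beta/4$.*

*Proof.* For (i), apply Theorem 1(b) on $[0,t]$, with intervals that avoid $m_z=0$.

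The origin is a fixed point of (19), so by uniqueness the trajectory never reaches it. At any zero of $m_z$ we thus have $m_y\ne0$ and $\dot m_z=2\Omega m_y\ne0$. Hence $m_z=0$ is not a stopping value, and both channels are coherent at $t_*$. Now (16), (10) and Theorem 3 give (ii).

For (iii), the energies in (16) have order $\sum_{n\le N}(\sqrt{n+1}-\sqrt n)^2\asymp\log N$. Moreover, (19) gives

$$m_y\dot m_z-m_z\dot m_y=2\Omega(m_y^2+m_z^2)+\beta m_ym_z\big(1-|m_z|/2\big).$$

The polar angle of $(m_y,m_z)$ therefore grows at rate at least $2\Omega-\beta/2$, which bounds $t_*$. ∎

The Metropolis response $\min(1,e^{2\beta y})$ and all responses $\beta\max(y,0)^p$ with $p>1$ satisfy the criterion in (ii). The threshold-linear response lies exactly at the boundary of the latter family.

## 6. Conclusions

Away from stopping values, the fluctuation theory of operator-valued rates extends from entire amplitudes to $H^1$ amplitudes, and to no larger local class of continuous ones. For classical transitions with Lipschitz rates, the discrete $H^1$ energy determines the second moments of the fluctuations under the conditions of (16). At a fixed point, the same back-action can be strong enough to destroy the mean-field limit.

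Theorem 1 concerns second moments, while Theorem 4 rules out convergence in law for one generator per amplitude. We have not determined the limit laws, after a larger rescaling, in cases such as the threshold-linear network.

## Appendix A. Lemmata for the macroscopic scale

### A.1. Proof of Lemma 1

Write $F_\alpha=F_t(v_\alpha)$ and $B(x)=\sqrt N(\mathcal L_N[x_N]-\dot\varphi_t(x))$. By (3),

$$\dot V_N=2\,\mathrm{Re}\sum_\alpha\omega_t\big(F_\alpha B(v_\alpha)\big)+\sum_{\alpha,\ell,k}\|[F_\alpha,J_\ell^k]\|_t^2 .\tag{A1}$$

We suppress $\ell$. Since $K$ commutes with $\Gamma$, (4) and (8) give

$$\mathcal D[E_{ab}]=\Gamma(\mathsf de_{ab})_N\Gamma+\tfrac12\big[\Gamma,[e_{ab},j^\dagger j]_N\big]\Gamma-\frac1{2N}KE_{ab}G_{ab}^2 .$$

By (8) and (11), the commutator of $\Gamma$ with any average has norm $O(N^{-1/2})$. The first two terms thus equal $(\mathsf de_{ab})_N\,r(\Delta_N)+O(N^{-1/2})$. For the third, $0\le K\le1$ and $[Y_{ab},G_{ab}]=0$ give

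$$\|KE_{ab}G_{ab}^2\|_t^2\le\omega_t(Y_{ab}G_{ab}^4)\le CNS_N .$$

The term $i[H,x_N]$ is a polynomial in averages with mean-field value $\varphi_t(i[h_t,x])$. Therefore (5) and (7) imply $\|B(v_\alpha)\|_t\le C(\sqrt{V_N}+\sqrt{S_N})$.

The last sum in (A1) is unchanged if the orthonormal basis $\{v_\alpha\}$ is replaced by $\{e_{ab}\}$. We have

$$[F_t(e_{ab}),J^k]=N^{-1/2}\big([e_{ab},j]^{(k)}\Gamma-j^{(k)}E_{ab}G_{ab}\big).$$

The squared seminorms of the first terms sum to $O(1)$, and those of the second terms sum to $S_N$. Altogether,

$$|\dot V_N-S_N|\le CV_N+C\sqrt{V_NS_N}.$$

Hence $\frac12S_N-CV_N\le\dot V_N\le2S_N+CV_N$. Integrating both inequalities gives (13). ∎

### A.2. Proof of Lemma 2

Expand $H/N$ in the $E_{ab}$, and let $H_\nu$ collect the monomials that shift $\Delta_N^\ell$ by $\nu/N$. By (8), $i[H,f]=-i\sum_\nu H_\nu\nabla_\nu f$. If $j_{\ell'}=e_{ab}$, then

$$\mathcal D_{\ell'}[f]=r_{\ell'}(\Delta_N^{\ell'})K_{\ell'}\nabla_{\delta_\ell(a)-\delta_\ell(b)}f .$$

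Thus $\mathcal L_N[f]=\sum_\nu U_\nu\nabla_\nu f$, where the $U_\nu$ do not depend on $f$ and satisfy (7).

Let $u_\nu$ be their mean-field values. Applying the same identity to the function $y\mapsto y$ shows that $\sum_\nu\nu u_\nu=\dot\Delta_\ell$. Finally,

$$|\omega_t((U_\nu-u_\nu)\nabla_\nu f)|\le C\sqrt{V_N/N}\sum_{|n|\le\nu_0}\|g_n\|_t,$$

and $\|g_n\|_t^2\le\Lambda N\omega_t(g_n)$. ∎

## Appendix B. Lemmata for the mesoscopic scale

In this appendix, $\|\cdot\|_\sim$ is the seminorm of $\tilde\omega_t$, and $\mu(t)=1+\sum_\ell b_\ell(t)^2\in L^1(0,T)$. Differential identities hold for almost every time.

### B.1. Proof of Lemma 3

Let $\mathcal P_n$ denote the polynomials in averages $y_N$ and fluctuations $F_t(y)$ with at most $n$ fluctuations in each monomial. The norms $\|y\|$, the coefficients, the degree and the number of terms are understood to be bounded. Since $N^{-1/2}F_t(y)$ is an average, $N^{-1/2}\mathcal P_n\subset\mathcal P_{n-1}$ for $n\ge1$. Put $\mathcal T=\partial_t+\tilde{\mathcal L}_t$, which obeys the product rule (3) with the jumps $\tilde J^k_\ell$.

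For an affine amplitude, the second term of (4) is

$$\tfrac b2\big([\delta,x]_NK\tilde\Gamma-\tilde\Gamma K[\delta,x]_N\big).$$

This is a difference of two orderings of the same three averages, so it lies in $N^{-1}\mu\mathcal P_0$. In the other terms of $\tilde{\mathcal L}_t[x_N]$, substitute $y_N=\varphi_t(y)+N^{-1/2}F_t(y)$. The constant part cancels by (5), and the linear part gives (17). We obtain

$$\mathcal T[F_t(x)]-F_t(Q_tx)\in N^{-1/2}\mu\mathcal P_2\subset\mu\mathcal P_1 .\tag{B1}$$

We also have

$$[F_t(x),\tilde J^k]=N^{-1/2}\big([x,j]^{(k)}\tilde\Gamma+b\,j^{(k)}[x,\delta]_N\big).\tag{B2}$$

*Moments.* By (3), $\mathcal T$ acts on a word of length $n$ either on one factor, through (B1), or on two factors, through (B2) and its adjoint. Terms of the second type have the form $N^{-1}\sum_kA_1y^{(k)}A_2z^{(k)}A_3$. Move $z^{(k)}$ through $A_2$. Each commutator removes one factor and leaves a single-site operator multiplied by $N^{-1/2}$ or $N^{-1}$. The sum over $k$ then produces an average, so these terms lie in $\mu\mathcal P_{n-2}$. Thus $\mathcal T$ maps words of length $n$ into $\mu\mathcal P_n$.

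Let $\mathcal M=\sum_{|w|\le3}\tilde\omega_t(w^\dagger w)$, including the empty word. In any $P\in\mathcal P_6$, the averages can be moved to the middle using $[F_t(x),y_N]=N^{-1/2}[x,y]_N$. This writes $P$ as a finite sum of terms $w^\dagger Ow'$ with $|w|,|w'|\le3$ and $\|O\|\le C$. Hence $|\tilde\omega_t(P)|\le C\mathcal M$, and so $\dot{\mathcal M}\le C\mu\mathcal M$. Gronwall's inequality bounds $\mathcal M$. In particular, (7) holds for $\|\cdot\|_\sim$ with right side $CN^{-1/2}$.

*Weyl operators.* Let $F=F_s(x_s)$, and let the time derivative in $\mathcal T$ also act on $x_s$. By (B1), $\mathcal T[F]\in N^{-1/2}\mu\mathcal P_2$. Put $W_u=e^{iuF}$, $O^u=W_uOW_u^\dagger$ and $\Theta(u)=\mathcal T[W_u]W_u^\dagger$. Explicitly,

$$\Theta(u)=i\int_0^u(\dot F)^{u'}du'+i(H-H^u)+\sum_{\ell,k}\Big(\tilde J^\dagger\tilde J^u-\tfrac12\tilde J^\dagger\tilde J-\tfrac12\tilde J^{u\dagger}\tilde J^u\Big).$$

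Conjugation by $W_u$ acts on each site through $e^{iux_s/\sqrt N}$. The last two terms are therefore $N$ times polynomials in averages that depend smoothly on $u/\sqrt N$. The third derivative of the first term has norm $\|[F,[F,\dot F]]\|\le C\mu N^{-1/2}$. Consequently $\|\Theta'''(u)\|\le C\mu N^{-1/2}$.

Expanding $\mathcal T[W_u]W_u^\dagger$ to second order with (3) gives

$$\Theta(1)=i\mathcal T[F]+\tfrac12[\mathcal T[F],F]-\tfrac12\sum_{\ell,k}[F,\tilde J_\ell^k]^\dagger[F,\tilde J_\ell^k]+O(\mu N^{-1/2}).$$

By (B2), the sum is a polynomial in averages with mean-field value $D_s(x_s)$. The moment bounds thus give $\|\Theta(1)^\dagger+\frac12D_s(x_s)\|_\sim\le C\mu N^{-1/2}$. It follows that

$$\frac d{ds}\tilde\omega_s(W_1)=\tilde\omega_s(\Theta(1)W_1)=-\tfrac12D_s(x_s)\,\tilde\omega_s(W_1)+O(\mu N^{-1/2}).$$

Integration over $[0,t]$ completes the proof. ∎

### B.2. Proof of Lemma 4

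*Comparison of the two evolutions.* Following [15], consider the master equation with Hamiltonian $H\oplus H$ and jumps $J_\ell^k\oplus\tilde J_\ell^k$. Start it from the positive $2\times2$ block matrix whose four blocks equal $\rho_0$. The solution is positive, with diagonal blocks $\rho_t$ and $\tilde\rho_t$. Its lower left block therefore has the form $X_t=\tilde\rho_t^{1/2}O_t\rho_t^{1/2}$ with $\|O_t\|\le1$. Moreover,

$$\frac d{dt}\operatorname{tr}X_t=\operatorname{tr}(M_tX_t),\qquad M_t=\sum_{\ell,k}\Big(J^\dagger\tilde J-\tfrac12J^\dagger J-\tfrac12\tilde J^\dagger\tilde J\Big).$$

We have $|\operatorname{tr}(M_tX_t)|\le\|M_t\|_\sim$, and $|\operatorname{tr}X_t|$ is at most the fidelity $\mathsf F=\|\rho_t^{1/2}\tilde\rho_t^{1/2}\|_1$. The inequality $\|\rho_t-\tilde\rho_t\|_1^2\le4(1-\mathsf F^2)$ of [17] yields

$$\|\rho_t-\tilde\rho_t\|_1^2\le8\int_0^T\|M_s\|_\sim\,ds .\tag{B3}$$

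The right side involves only the affine evolution, whose moments are controlled by Lemma 3. It suffices to estimate the contribution of one channel.

*The remainder of the amplitude.* Write $y=\Delta_\ell(t)$, and put

$$\eta(z)=\Gamma(z)-a-b(z-y),\qquad\zeta(z)=\int_y^z\eta'^2 .$$

We claim that, for almost every $t$, both functions are $o(|z-y|)$ as $z\to y$, and

$$|\eta(z)|\le L_1(t)|z-y|,\qquad|\zeta(z)|\le L_2(t)|z-y|,\qquad L_1^2+L_2^{1/2}\in L^1(0,T).\tag{B4}$$

On resting intervals this follows from the $C^1$ assumption, with bounded $L_1$ and $L_2$.

On moving intervals we may use $y$ in place of $t$. Lebesgue's differentiation theorem gives $\zeta(z)=o(|z-y|)$ for almost every $y$, and $\eta(z)^2\le|z-y|\,|\zeta(z)|$. For (B4), take $L_1=C\,\mathsf M(\Gamma')(y)$ and $L_2=C\,\mathsf M(\Gamma'^2)(y)$, where $\mathsf M$ is the Hardy–Littlewood maximal operator. It is bounded on $L^2$ and maps $L^1$ to weak $L^1$ [18, Ch. I]. The square root of a weak $L^1$ function is integrable on bounded intervals. This proves the claim.

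For fixed $\lambda$, let $\eta_\lambda=\eta(\Delta_N+\lambda/N)$ and $\zeta_\lambda=\zeta(\Delta_N+\lambda/N)$. By Lemma 3, $\sqrt N(\Delta_N-y)$ has bounded sixth moment, so its fourth power is uniformly integrable. Therefore

$$N\|\eta_0\eta_\lambda\|_\sim\le CL_1^2,\qquad\sqrt N\,\|\zeta_\lambda\|_\sim\le CL_2,\tag{B5}$$

and both left sides tend to zero for almost every $t$.

*Estimate of $M_t$.* Decompose $K=\sum_\lambda K^\lambda$ as in (8). The contribution of the channel to $M_t$ is

$$\frac N2\big(\eta_0K\tilde\Gamma-\tilde\Gamma K\eta_0-\eta_0K\eta_0\big)=\frac12\sum_\lambda K^\lambda\big(\Gamma\,\nabla_\lambda\eta-b\lambda\eta_0+N\eta_0^2-2N\eta_0\eta_\lambda\big).$$

The last two terms are controlled by (B5), and $\|b\eta_0\|_\sim\le C|b|L_1N^{-1/2}$.

For the first term, Cauchy–Schwarz gives $(\nabla_\lambda\eta)^2\le\lambda\nabla_\lambda\zeta$. Since $K^{\lambda\dagger}K^\lambda$ commutes with $\Delta_N$, (8) implies

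$$\|K^\lambda\Gamma\,\nabla_\lambda\eta\|_\sim^2\le C\lambda\,\tilde\omega_t\big(K^{\lambda\dagger}K^\lambda\nabla_\lambda\zeta\big)=C\lambda N\,\tilde\omega_t\big(K^{\lambda\dagger}[\zeta_0,K^\lambda-k^\lambda]\big),$$

where $k^\lambda$ is the mean-field value of $K^\lambda$. The modulus of the last expectation is at most

$$\|\zeta_0K^\lambda\|_\sim\,\|K^\lambda-k^\lambda\|_\sim+\|(K^\lambda-k^\lambda)^\dagger K^\lambda\|_\sim\,\|\zeta_0\|_\sim\le CN^{-1/2}\big(\|\zeta_\lambda\|_\sim+\|\zeta_0\|_\sim\big).$$

Here we used (7) and $\zeta_0K^\lambda=K^\lambda\zeta_\lambda$. By (B5), $\|K^\lambda\Gamma\,\nabla_\lambda\eta\|_\sim$ is at most $CL_2^{1/2}$ and tends to zero for almost every $t$.

Thus $\|M_t\|_\sim\to0$ almost everywhere. It is dominated by the sum over channels of $C(b^2+L_1^2+L_2^{1/2})$, which is integrable. Dominated convergence in (B3) proves the lemma. ∎
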